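# Superexponential decay and its limits in the relaxation theory of perturbed quantum many-body systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relaxation theory of Dabelow and Reimann, a banded perturbation acts on expectation values through a response function $g(t)$. This function solves a non-linear integro-differential equation and is expected to end in an exponential tail with the golden-rule rate. We ask how fast the solution can actually decay. For every integrable perturbation profile, it cannot decay faster than $\exp(-Ct\ln t)$, with an explicit $C$. Conversely, consider the profiles whose Fourier transform is integrable on the half line together with two derivatives. At every positive coupling, a dense set of them yields $g(t)=\exp[-(c+o(1))\,t\ln t]$ with some $c>0$. For a Baire-generic profile in this class, the decay is superexponential on a dense set of couplings. That set always has zero logarithmic capacity, and throughout the class the golden rule remains valid on average over weak couplings.

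## I. Introduction

Exponential decay is the standard expectation when a level is coupled to a dense, extended spectrum. A non-perturbative description of this situation for isolated many-body systems was developed by Dabelow and Reimann [1,2]. Its central object is a function $g(t)$, determined by the coupling strength and by the variance of the perturbation matrix elements as a function of the energy difference.

Reference [1] derives a closed equation for $g(t)$ and finds that the visible part of the relaxation depends little on the shape of this variance profile. It also argues that the late-time decay is exponential, with the rate given by Fermi's golden rule.

Studies of deviations from exponential decay usually look for slower tails. Here we ask the opposite question: *how fast can $g(t)$ decay if we are free to choose the profile?* Since the memory kernel of the equation contains $g$ itself, a rapid decay erases its own memory, and the answer is not evident.

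We show that the limit is $\exp(-\mathrm{const}\cdot t\ln t)$, the decay law of Dickman's function in number theory. Within a class of profiles that includes those solved in Ref. [1], this law occurs arbitrarily close to every profile, at every positive coupling. The asymptotic rate is therefore a highly irregular function of the profile and, generically, of the coupling. We also establish a sense in which the golden rule survives.

Section II fixes the setting and Sec. III states the results. They are proved in Secs. IV–VI and two appendices. Earlier work is discussed in Sec. VII.

## II. Setting the stage

Let $H=H_0+\lambda V$ with $\lambda>0$, where $H_0$ has mean level spacing $\varepsilon$. In the eigenbasis of $H_0$, the matrix elements of $V$ have variance $\sigma^2(x)$ at energy difference $x$. By a *profile* we always mean an even, non-negative, integrable function $\sigma^2$. Put
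$$k(t):=\frac1\varepsilon\int dx\,e^{ixt}\sigma^2(x).\tag{1}$$
According to Refs. [1,2], the perturbation damps the deviation of an expectation value from its long-time limit by the factor $|g(t)|^2$, where
$$\dot g(t)=-\int_0^t ds\,g(t-s)\,g(s)\,K(s),\qquad g(0)=1,\qquad K:=\lambda^2k.\tag{2}$$
All our statements concern this deterministic equation. We make no claim about finite random matrices.

The two parameters of Ref. [1] are the strength $\alpha=\sigma^2(0)/\varepsilon$ and the band width $\Delta_v=k(0)/2\alpha$. The golden-rule prediction is $g(t)\sim e^{-\pi\alpha\lambda^2t}$. We compare it with the true rate
$$r[K]:=\liminf_{t\to\infty}\frac{-\ln|g(t)|}{t},\qquad r(\lambda):=r[\lambda^2k],\tag{3}$$
and call the decay *superexponential* if $r=\infty$.

Equations (2) and (3) make sense for every bounded continuous complex kernel $K$ on $[0,\infty)$ (Appendix A). We write $*$ for convolution on the half line and $\hat g(p)=\int_0^\infty e^{-pt}g(t)\,dt$. Then (2) is equivalent to
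$$\hat g(p)\,D(p)=1,\qquad D(p):=p+\hat\Sigma(p),\qquad \Sigma:=Kg.\tag{4}$$

To compare profiles, we use the Sobolev space $X$ of real functions on $[0,\infty)$ with finite norm
$$\|k\|:=\int_0^\infty dt\,\big(|k|+|\dot k|+|\ddot k|\big).\tag{5}$$
This norm dominates the supremum norm. Inverting (1) and integrating by parts twice gives
$$|\sigma^2(x)|\le\frac{C\|k\|}{1+x^2}\tag{6}$$
for every $k\in X$, whether or not the resulting $\sigma^2$ is non-negative.

Let $\mathcal P$ be the set of profiles with $k\in X$. It is a complete metric space. It contains the non-negative finite sums of Breit–Wigner functions treated in Ref. [1], as well as Gaussian and exponential profiles, but not the step profile. By (6), profiles that are close in $\mathcal P$ have nearly the same $\alpha$ and, if $\alpha>0$, nearly the same $\Delta_v$.

Below, $C$ and $c$ denote positive constants that may change from line to line.

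## III. Main results

**First result (speed limit).** *For every profile and every $\lambda>0$,*
$$\liminf_{t\to\infty}\frac{-\ln|g(t)|}{t\ln t}\le\frac{\sqrt3}{\pi}\,\lambda\sqrt{k(0)}.\tag{7}$$

In particular, $g$ never has a Gaussian tail, nor any tail bounded by $\exp(-ct^b)$ with $b>1$. The order $t\ln t$ is optimal in the following strong sense.

**Second result (Dickman tails are dense).** *Fix $\lambda>0$. Every neighborhood of every profile in $\mathcal P$ contains a profile whose response function is eventually positive and satisfies, for some $T>0$,*
$$g(t)=\exp\Big[-(1+o(1))\,\frac{t\ln t}{T}\Big]\qquad(t\to\infty).\tag{8}$$

The coupling need not be weak, and the original response function may oscillate forever.

Finally, we fix the profile and vary the coupling. Let $\mathcal E:=\{\lambda>0: r(\lambda)=\infty\}$.

**Third result (dependence on the coupling).**

*(a) For every profile, $\mathcal E$ is a $G_\delta$ set of zero logarithmic capacity, hence of Hausdorff dimension zero.*

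*(b) For all profiles in a dense $G_\delta$ subset of $\mathcal P$, the set $\mathcal E$ is dense in $(0,\infty)$.*

*(c) For every continuous profile with integrable $k$, in particular throughout $\mathcal P$,*
$$\liminf_{\lambda\to0}\frac{r(\lambda)}{\lambda^2}=\pi\alpha,\qquad \lim_{m\to0}\frac1{m^2}\int_0^m d(\lambda^2)\,\big|r(\lambda)-\pi\alpha\lambda^2\big|=0.\tag{9}$$

For a generic profile in $\mathcal P$, the rate is thus finite almost everywhere and obeys the golden rule in the mean. Nevertheless, it is infinite at uncountably many points of every interval.

The idea behind the first two results is visible in (4). If $g$ decays superexponentially, so does $\Sigma$, and $\hat g$ must be an entire function *without zeros*. This forces the lower bound (7). To attain (8), we prescribe such an entire function and read off the kernel as $K=\Sigma/g$. The work lies in keeping this quotient close to the given kernel, both at the zeros of $g$ and in its very small tail.

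## IV. Derivation of the speed limit

Suppose that $|g(t)|\le Ce^{-(t\ln t)/T}$ for some $T>0$. To obtain (7), it suffices to show that $K(0)\ge\pi^2/(3T^2)$.

The functions $\hat g$ and $\hat\Sigma$ are entire. By (4), $\hat g=e^h$ with $h$ entire. Since
$$\sup_t\,[Rt-(t\ln t)/T]=e^{RT-1}/T,$$
we have $\operatorname{Re}h(p)\le Ce^{T|p|}$. The Borel–Carathéodory inequality and Cauchy's estimate give $|h'(p)|\le C(1+|p|)e^{T|p|}$.

On $\operatorname{Re}p\ge0$, both $\hat\Sigma$ and $\hat\Sigma'$ are bounded, so $-h'=D'/D=O(1/(1+|p|))$ there. The Paley–Wiener theorems now imply that $-h'=\hat\xi$ for some $\xi\in L^2$ supported in $[0,T]$.

Next, define
$$\beta:=\sum_{n\ge1}\frac{(-1)^{n-1}}{n}\,\dot g^{*n}.$$
By (2), $\dot g$ and $\ddot g$ are bounded and continuous, with $\dot g(0)=0$ and $\ddot g(0)=-K(0)$. The series therefore converges in $C^1$ on bounded intervals, grows at most exponentially, and has $\beta(0)=0$ and $\dot\beta(0)=-K(0)$.

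For large $\operatorname{Re}p$ we have $\hat\beta=\ln(p\hat g)$. Differentiating in $p$ yields $t\beta=\xi-1$. Hence the continuous function $\eta:=-\dot\beta$ satisfies
$$\eta(0)=K(0),\qquad \eta(t)=-1/t^2\quad(t\ge T).\tag{10}$$

Because the profile is non-negative, $\operatorname{Re}\hat g>0$ in the right half plane (Appendix A). There, $\hat\eta=-p(\ln p+\ln\hat g)$ with principal logarithms. Passing to the imaginary axis gives
$$\operatorname{Re}\hat\eta(ix)=x\Big[\frac\pi2\operatorname{sgn}x+\arg\hat g(ix)\Big]\ge0 .$$
The even extension of $\eta$ is thus positive definite, and so is the summable sequence $\eta(nT)$. Consequently,
$$0\le\sum_{n\in\mathbb Z}\eta(nT)=K(0)-\frac{\pi^2}{3T^2},\tag{11}$$
which proves the first result.

## V. Construction of Dickman tails

We shall prove that kernels with the property (8) are dense in $X$, without regard to positivity of the profile. This suffices for the second result. Indeed, adding a small multiple of $e^{-t}$ to $k$ adds a positive multiple of $1/(1+x^2)$ to the profile. By (6), a whole $X$-neighborhood of the new $k$ then corresponds to non-negative profiles.

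We start from an arbitrary real, smooth kernel $K$ with bounded support in $[0,\infty)$. Such kernels are dense in $X$.

### A. Late modifications of the kernel

For these kernels, $\Sigma$ is smooth with bounded support. Hence $D$ is entire of exponential type, and $\hat\Sigma$ has a complete asymptotic expansion in $1/p$ in every half plane $\operatorname{Re}p\ge-Y$. Each such half plane contains finitely many zeros of $D$. There is at least one zero, since otherwise $D$ would be an exponential, contradicting $D\sim p$.

We call the zeros of maximal real part *leading*. Subtracting a rational function that matches the expansion of $1/D$ and shifting the inversion contour gives the usual asymptotics. Namely, $g$ is the sum of the residues of $e^{pt}/D$ at the leading zeros, plus a remainder of smaller exponential order. The same holds for its derivatives.

Multiplying both $g$ and $\Sigma$ by $e^{-at}$ leaves the relation $\Sigma=Kg$ unchanged and turns (4) into
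$$\hat gD=1,\qquad D=p+a+\hat\Sigma.\tag{12}$$
Conversely, (12) and $\Sigma=Kg$ imply that $e^{at}g$ solves (2). At the start of each step below, we choose $a$ so that the leading zeros lie on the imaginary axis. We then choose $\delta>0$ so that all other zeros have $\operatorname{Re}p<-2\delta$.

The following observation lets us modify $D$ directly. Fix a finite union $J\subset(0,\infty)$ of compact intervals and a constant $C_0$. Let $T>\max J$ lie beyond the support of $K$, and suppose that for some $m>0$,
$$|g(T+s)|\ge m\quad(s\in J),\qquad \|g(T+\cdot)\|_{C^2(J)}\le C_0m .$$
Let $\phi$ be real, smooth and supported in $J$, with $\|\phi\|_{C^2}/m$ sufficiently small. Then $D_1:=D+e^{-pT}\hat\phi$ belongs to a real smooth kernel $K_1$ of bounded support, and
$$\|K_1-K\|\le C\,\|\phi\|_{C^2}/m .\tag{13}$$
Neither the smallness condition nor $C$ depends on $T$ or $m$.

To see this, expand $\hat g_1=1/D_1$ in a geometric series. This gives $g_1=g$ on $[0,T]$, and
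$$g_1(T+s)=g(T+s)-(g*g*\phi)(s)\qquad(0\le s\le T).$$
The last term is $O(\|\phi\|_{C^2})$ in $C^2(J)$, so $|g_1|\ge m/2$ on $T+J$. The kernel $K_1(t):=K(t)+\phi(t-T)/g_1(t)$ then satisfies $K_1g_1=\Sigma+\phi(\cdot-T)$ and (13).

We shall also use that finitely many values and derivatives of $\hat\phi$ can be prescribed at will, subject only to $\hat\phi(\bar p)=\overline{\hat\phi(p)}$. This follows from the linear independence of the functions $s^je^{-ps}$ on any interval.

### B. Elimination of oscillations

We claim that an arbitrarily small change of $K$, preserving smoothness and bounded support, produces a *unique leading zero that is real and simple*. This takes at most three steps.

*Step 1: a single simple leading pair.* Let $p_1$ be a leading zero of multiplicity $n$. Since $\hat g$ has a pole, $g$ does not vanish eventually. We can therefore fix $T$ and a short interval $J$ as in Sec. V A.

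Choose $\phi$ such that
$$e^{-pT}\hat\phi(p)=-\frac{D(p)}{p-p_1}+O\big((p-p_1)^n\big)\qquad(p\to p_1),$$
and such that $\hat\phi$ vanishes to the same order as $D$ at all leading zeros other than $p_1,\bar p_1$.

For small $\theta>0$, the function $D+\theta e^{-pT}\hat\phi$ has a simple zero at $p_1+\theta+O(\theta^2)$, together with its conjugate. The remaining zeros on the axis stay in place, and Rouché's theorem excludes further zeros in $\operatorname{Re}p\ge-\delta$. The cost (13) is $O(\theta)$. If $p_1$ is real, the claim is proved.

*Step 2: a double leading pair.* Otherwise, the leading zeros are now simple and located at $\pm i\omega$, with $\omega>0$. Thus
$$g(t)=\operatorname{Re}(Ae^{i\omega t})+O(e^{-\delta t}),\qquad A\ne0.$$
Let $J$ be an interval on which $\operatorname{Re}(Ae^{i\omega s})\neq0$. Choose $\phi_z$ supported in $J$ and real-linear in $z\in\mathbb C$, with $\hat\phi_z(i\omega)=zD'(i\omega)$.

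For $T\in(2\pi/\omega)\mathbb N$, put $D_1:=D+T^{-1}e^{-pT}\hat\phi_z$. For bounded $z$, the cost (13) is $O(1/T)$. As $T\to\infty$,
$$\frac{T\,D_1(i\omega+q/T)}{D'(i\omega)}\longrightarrow F(q,z):=q+ze^{-q},\tag{14}$$
locally uniformly with all derivatives.

The equations $F=\partial_qF=0$ have the solution $(q,z)=(-1,1/e)$, with complex Jacobian $-e\neq0$. This non-degenerate solution persists. Hence there are $z_T\to1/e$ and $q_T\to-1$ such that $D_1$ has a double zero at $i\omega+q_T/T$.

It remains to check that this zero and its conjugate are the only leading ones. With $w=q+1\ne0$, the equation $F(q,1/e)=0$ reads $\int_0^1e^{-ws}ds=1$, which is impossible for $\operatorname{Re}w\ge0$. So the double zero $q=-1$ is the only zero of the limit with $\operatorname{Re}q\ge-1$.

Moreover, any zero of $D_1$ with $\operatorname{Re}p\ge-2/T$ has $|D(p)|\le C/T$, and therefore lies within $C/T$ of $\pm i\omega$. Hurwitz's theorem applied to (14) gives the assertion for large $T$.

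*Step 3: a real leading zero.* After normalizing again, we have
$$g(t)=t\operatorname{Re}(Ae^{i\omega t})+O(1),$$
with new constants $A\ne0$ and $\omega>0$. The factor $t$ is the purpose of Step 2: it makes a change of $D$ of order one inexpensive.

Take a smooth $\psi\ge0$, compactly supported in $(0,\infty)$, with $\int\psi=2$. The function $\phi_0:=\dot\psi+a\psi+\Sigma*\psi$ has compact support and $\hat\phi_0=D\hat\psi$.

Cut $\phi_0$ off smoothly in small neighborhoods of the zeros of $\operatorname{Re}(Ae^{i\omega s})$. Then restore the double zeros of its transform at $\pm i\omega$ by adding a small combination of four fixed functions supported away from those neighborhoods. The resulting $\phi$ can be made arbitrarily close to $\phi_0$ in $L^1$, with support in a fixed bounded set.

The function $\Psi:=\hat\phi/D$ is holomorphic on $\operatorname{Re}p\ge-\delta$ and uniformly close to $\hat\psi$ there. Near $\pm i\omega$, this follows from the maximum principle. We can therefore arrange that
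$$\Psi(0)>1,\qquad |\Psi(x+iy)|<\Psi(x)\quad(0\le x\le1,\ y\neq0).\tag{15}$$
Indeed, $\hat\psi$ has these properties because $\psi\geq0$. They persist for small $y$ because $|\Psi|^2$ is even in $y$ with negative second derivative at $y=0$. They persist for large $|y|$ because $\hat\psi\to0$, and in between by compactness.

Now keep $\phi$ fixed and put
$$D_1:=D-e^{-pT}\hat\phi=D\,(1-e^{-pT}\Psi),\qquad T\in(2\pi/\omega)\mathbb N .$$
In (13) we may take $m=cT$, so the cost is $O(1/T)$.

The zeros of $D_1$ with positive real part solve $e^{pT}=\Psi(p)$. For large $T$, none has $\operatorname{Re}p\ge1$. Also, $xT-\ln\Psi(x)$ has positive derivative on $[0,1]$ and exactly one zero $x_T>0$. By (15), every non-real zero has real part less than $x_T$. Thus $x_T$ is the unique leading zero, and it is simple. The claim follows.

### C. Removal of all poles

We may now assume that the only zero of $D$ in $\operatorname{Re}p\ge-2\delta$ is a simple zero at the origin. Then $B(p):=p/D(p)$ is holomorphic and zero-free in that half plane. It tends to $1$ at infinity, and $B(0)>0$.

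Its logarithm has a complete expansion in $1/p$. Inverting as in Sec. V A gives a real smooth function $\beta$ with
$$\hat g=\frac{B(p)}p,\qquad B=e^{\hat\beta},\qquad|\beta^{(j)}(t)|\le C_je^{-2\delta t},\qquad\beta(0)=-a.\tag{16}$$
We replace each of the factors $B$ and $1/p$ by a zero-free entire function. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$, is positive on $[0,1)$, and vanishes on $[1,\infty)$.

For the first factor, put
$$\beta_T(t):=\beta(t)\,\chi(100t/T),\qquad B_T:=e^{\hat\beta_T}.$$
Then $B_T^{\pm1}=1+\hat b_\pm$, where $b_\pm:=\sum_{n\ge1}(\pm\beta_T)^{*n}/n!$.

For the second factor, define a smoothed Dickman function $\rho$ by
$$\hat\rho(q):=\frac{e^{-W(q)}}q,\qquad W(q):=\int_0^\infty e^{-qv}\,\frac{1-\chi(v)}v\,dv\qquad(\operatorname{Re}q>0).\tag{17}$$
Since $-\hat\rho'/\hat\rho=\hat\chi$, this extends to the zero-free entire function
$$\hat\rho=c_0e^{\Phi},\qquad\Phi(q):=\int_0^1(e^{-qv}-1)\frac{\chi(v)}v\,dv,\qquad c_0>0.\tag{18}$$
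Expanding the exponential in (17) shows that $\rho$ is smooth and equals $1$ on $[0,\frac12]$. It satisfies $u\rho(u)=(\chi*\rho)(u)$, so it has no first zero and is positive. Likewise, $1/\hat\rho=q+\hat\tau$, where $\tau$ is smooth and vanishes on $[0,\frac12]$.

Our new response function is defined by
$$\hat g_T(p):=B_T(p)\,T\hat\rho(Tp).\tag{19}$$
Since $b_-(0)=a$, it satisfies $1/\hat g_T=p+a+\hat\Sigma_T$, where
$$\hat\Sigma_T=\widehat{\dot b_-}+\frac{\hat\tau(Tp)}{T\,B_T(p)},\qquad\widehat{\dot g_T}=\hat b_++B_T(p)\,\widehat{\rho'}(Tp).\tag{20}$$
The convolution series show that $g_T=g$ and $\Sigma_T=\Sigma$ on $[0,T/200]$.

To control $\Sigma_T/g_T$ at later times, write $t=Tu$ and, for $y\ge0$,
$$E:=e^{\Phi(-y)-yu},\qquad L:=\exp(Ce^{y/100}).$$
Appendix B proves the following bounds, uniformly in $T\ge1$, $u\ge0$ and $y\ge0$:
$$|\Sigma_T^{(j)}(t)|\le C\,(e^{-\delta t}+T^{-2})\,E\,\exp(-ce^{0.9y})\qquad(j=0,1,2),\tag{21}$$
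$$|g_T^{(j)}(t)|\le LE\quad(j=1,2),\qquad|b_+(t)|\le Ce^{-\delta t}.\tag{22}$$
It also provides a constant $U$, independent of $T$, such that for $u\ge U$ and $y$ determined by $u=\hat\chi(-y)$,
$$E/L\le g_T(t)\le LE.\tag{23}$$

On the remaining range $1/400\le u\le U$, we have
$$g_T(Tu)=\rho(u)+\int_0^{Tu}b_+(s)\,\rho(u-s/T)\,ds\longrightarrow B(0)\rho(u)>0$$
uniformly as $T\to\infty$. Here we used (22) and $1+\int b_+=B_T(0)\to B(0)$.

For large $T$, therefore, $g_T>0$ on $[T/400,\infty)$. Define $K_T:=\Sigma_T/g_T$ there, and $K_T:=K$ on $[0,T/200]$. Both definitions give zero on the overlap, so $K_T$ is smooth and $\Sigma_T=K_Tg_T$ everywhere.

Apply the quotient rule. For $u\le U$ use (21) and (22) with $y=0$. For $u\ge U$ use (21)–(23) with $u=\hat\chi(-y)\le e^y$. Any fixed power of $L$ is absorbed by the last factor in (21), and we obtain
$$|K_T^{(j)}(t)|\le C\,(e^{-\delta t}+T^{-2})\,e^{-c(t/T)^{0.9}}\qquad(t\ge T/400,\ j\le2).$$
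Integration gives
$$\|K_T-K\|=O(1/T).\tag{24}$$

By (12), the response function of $K_T$ is $e^{at}g_T(t)$. As $u=\hat\chi(-y)\to\infty$, we have $y\sim\ln u$, because $\chi$ is positive up to $1$. Moreover, $\Phi(-y)\le ye^{y/2}+2u=O(u)$ and $\ln L=o(u)$. Thus (23) gives $\ln g_T(Tu)\sim-u\ln u$. This is (8), and the second result is proved.

## VI. Dependence on the coupling strength

The main additional input is proved in Appendix A: $r[K]$ is lower semicontinuous in the supremum norm on complex kernels that vanish at infinity.

### A. Exceptional couplings

Fix a profile. For complex $\mu$, let $g_\mu$ solve (2) with $K=\mu k$, and put
$$S(\mu):=-r[\mu k]=\limsup_{t\to\infty}t^{-1}\ln|g_\mu(t)|.$$
Each $g_\mu(t)$ is entire in $\mu$, and $t^{-1}\ln|g_\mu(t)|\le2\sqrt{|\mu|k(0)}$. By Fatou's lemma, $S$ satisfies the sub-mean-value inequality. It is also upper semicontinuous, with $S(0)=0$.

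Hence $S$ is subharmonic and not identically $-\infty$. The set where such a function equals $-\infty$ is a $G_\delta$ of zero logarithmic capacity [3]. Applying this to $\lambda\mapsto S(\lambda^2)$ proves part (a).

For fixed $\lambda$, the profiles in $\mathcal P$ with $r(\lambda)=\infty$ form a $G_\delta$ set by semicontinuity, and a dense set by the second result. Intersecting over all rational $\lambda>0$ and applying Baire's theorem proves part (b).

### B. The golden rule in the mean

Let $k$ be integrable, and put $\kappa:=\int_0^\infty k=\pi\alpha$. We first show that for every $\theta\in(0,1)$ and all sufficiently small complex $\mu$,
$$S(\mu)\le-\kappa\operatorname{Re}\mu+\theta|\mu|.\tag{25}$$
The function $\psi(t):=e^{\mu\kappa t}g_\mu(t)$ obeys
$$\dot\psi(t)=\mu\,\psi(t)\int_t^\infty k(s)\,ds+\mu\int_0^tk(s)\,\big[\psi(t)-\psi(s)\psi(t-s)\big]\,ds .$$
Suppose that $|\psi(s)|\le2e^{\theta|\mu|s}$ on $[0,t]$. Then $|\dot\psi(s)|\le C|\mu|e^{\theta|\mu|s}$ there. If $t\ge t_0$ and $|\mu|t_0\le1$, splitting the second integral at $s=t_0$ improves this to
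$$|\dot\psi(t)|\le C|\mu|\Big(|\mu|t_0+\int_{t_0}^\infty|k|\Big)e^{\theta|\mu|t}.$$
Choose $t_0$ large and then $|\mu|$ small, so that the prefactor is at most $\theta|\mu|/4$. Integration gives
$$|\psi(t)|\le1+C|\mu|t_0+\tfrac14e^{\theta|\mu|t}<2e^{\theta|\mu|t}.$$
By continuity, the assumed bound holds for all times. This proves (25).

For small $m$, the function
$$v(\mu):=2\theta m-S(\mu)-\kappa\operatorname{Re}\mu$$
is therefore non-negative and superharmonic on $|\mu|<2m$, with $v(0)=2\theta m$. Every such function satisfies $m^{-1}\int_0^mv\le Cv(0)$ with an absolute constant.

To verify this, rescale to the unit disc. By the Riesz decomposition [3], it suffices to treat positive harmonic functions and the Green functions with poles $\zeta$. Harnack's inequality handles the former, and also the latter when $|\zeta|\ge\frac34$. For $|\zeta|<\frac34$, the integral is uniformly bounded, while the value at the origin is at least $\ln\frac43$.

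It follows that $\int_0^m|r[\mu k]-\kappa\mu|\,d\mu\le C\theta m^2$ for small $m$. This proves the second relation in (9). Combined with (25), it also proves the first.

## VII. Comparison with related previous works

The late-time exponential law in Ref. [1] was obtained by inserting $g=e^{-rt}$ into (2), which presupposes the form of the tail. A similar law was proposed for a step profile by Genway, Ho and Lee [4]. The second result shows that the asymptotic rate cannot be a finite function of $\alpha$, $\Delta_v$ and $\lambda$ alone, while (9) is a rigorous version of the golden-rule prediction. The numerical accuracy of the two-parameter approximation in Ref. [1] is unaffected, since nearby profiles give nearby $g$ on bounded time intervals.

Erdős, Henheik, Reker and Riabov [5] proved golden-rule relaxation for Wigner perturbations in the kinetic limit, where $\lambda^2t$ is fixed. Our rate instead takes $t\to\infty$ first. Silvestrov [6] studied the edge of the corresponding spectral density for slowly varying band matrices and related it to the first Painlevé equation.

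Equation (2) goes back to Kraichnan [7] and to Frisch and Bourret [8]. The closest rigorous work known to us is by Guionnet and Mazza [9]. They treat the opposite sign with a non-negative kernel, so that the solution is positive and grows. For kernels that are $O(t^{-b})$ with $b>1$, they obtain pure exponential asymptotics. The cancellations used here are absent in that setting. We know of no earlier superexponentially decaying solution of (2) for a non-negative profile, nor of an earlier bound like (7).

Several of our tools are borrowed.

- The Laplace transforms of the Dickman and Buchstab functions, their reciprocal relation, and their saddle-point analysis are classical [10]. Our $\rho$ is a smoothed Dickman function, and $\tau$ plays the role of the derivative of Buchstab's function.
- The threshold $t\ln t$ parallels the tail theorem for infinitely divisible laws [11].
- The summation step (11) is modeled on Beurling–Selberg extremal problems [12].
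- The subharmonicity argument follows the pattern of Vesentini's theorem on the spectral radius [3].
- Dense $G_\delta$ sets of exceptional couplings are familiar from rank-one perturbation theory [13], where the mechanism is different.

## VIII. Conclusions

The response function of the Dabelow–Reimann theory can decay faster than every exponential, and $t\ln t$ is the optimal order of the exponent. At any positive coupling, this behavior is dense in $\mathcal P$. For a fixed profile it is confined to couplings of zero capacity, which is why it can coexist with a golden rule in the mean.

Two questions remain open. We have not determined the best constant in (7), since our examples have large $T$. Also, the construction does not preserve compact support of the profile, so it does not decide whether a strictly banded perturbation can produce superexponential decay.

## Appendix A: General properties of $g(t)$

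*Existence.* Iterating the integrated form of (2) gives a series in powers of $K$, as in Ref. [9]. Its $n$th term is bounded by $\|K\|_\infty^nt^{2n}/(2n)!$ times the $n$th Catalan number. Hence $|g(t)|\le\exp(2t\sqrt{\|K\|_\infty})$, and $g$ depends analytically on $K$, uniformly on bounded intervals. Uniqueness follows from Gronwall's inequality.

*Positivity.* Let $K$ come from a profile, so that it is positive definite. Start from $g_0=1$ and put
$$\hat g_{n+1}:=\frac1{p+\widehat{Kg_n}}.$$
If $g_n$ is a real characteristic function, then $Kg_n$ is positive definite. Thus $\hat g_{n+1}$ has positive real part for $\operatorname{Re}p>0$, and $p\hat g_{n+1}\to1$ as $p\to+\infty$. By Nevanlinna's representation theorem, $g_{n+1}$ is again a real characteristic function.

Furthermore,
$$g_{n+1}-g_n=-g_{n+1}*g_n*[K(g_n-g_{n-1})],$$
so $|g_{n+1}-g_n|\le2K(0)^nt^{2n}/(2n)!$. The limit solves (2) and is a characteristic function. Hence $\operatorname{Re}\hat g>0$ for $\operatorname{Re}p>0$.

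*Semicontinuity.* Let $K$ vanish at infinity and let $y<r[K]$, so that $A:=\int_0^\infty|g|e^{yt}dt<\infty$. Let $g_1$ belong to a kernel with $\|K_1-K\|_\infty\le\theta$. By (4),
$$g_1-g=-g*g_1*\big[K_1(g_1-g)+(K_1-K)g\big].$$
Put $N(t):=\int_0^t|g_1-g|e^{ys}ds$. As long as $N(t)\le1$, we have for any $t_0$
$$N(t)\le A(A+1)\Big[\|K_1\|_\infty N(t_0)+\sup_{s\ge t_0}|K_1(s)|+\theta A\Big].$$
Choose $t_0$ large and then $\theta$ small, so that the right side is below $\frac12$. By continuity, $N\le\frac12$ for all times. Thus $e^{yt}g_1$ is integrable, and by (2) so is its derivative. It is therefore bounded, which gives $r[K_1]\ge y$.

## Appendix B: Proof of Eqs. (21)–(23)

Throughout, $q=-y+ix$ with $y\ge0$, and the constant in $L$ may increase. All contour shifts are justified by the uniform decay of the integrands in vertical strips.

*The factor $B_T$.* For $Y\ge0$, the norm
$$\|\phi\|_Y:=\sum_{j\le3}\Big(\int_0^\infty|\phi^{(j)}|e^{Yt}dt+\sup_t|\phi^{(j)}|e^{Yt}\Big)$$
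satisfies $\|\phi*\psi\|_Y\le C\|\phi\|_Y\|\psi\|_Y$ with an absolute constant. Since $\beta_T$ is supported in $[0,T/100]$, Eq. (16) gives $\|\beta_T\|_{\delta+y/T}\le Ce^{y/100}$. Consequently,
$$|b_\pm^{(j)}(t)|\le Le^{-\delta t-yu}\quad(j\le3),\qquad|B_T(q/T)|^{\pm1}\le L.\tag{B1}$$
One integration by parts also gives
$$|\partial_q\ln B_T(q/T)|\le Ce^{y/100}/|q|.\tag{B2}$$

*The factor $\hat\rho$.* From (18),
$$\Phi(-y)-\operatorname{Re}\Phi(q)=\int_0^1e^{yv}(1-\cos xv)\,\frac{\chi(v)}v\,dv,$$
$$\Phi(-y)+\operatorname{Re}\Phi(q)=\int_0^1\big[(e^{yv}-1)(1+\cos xv)-(1-\cos xv)\big]\frac{\chi(v)}v\,dv.$$
In the first integral, keep only $[0,\frac12]$ and $[0.9,0.95]$. In the second, keep the positive term only on $[0.9,0.95]$. Using $\int_0^b(1-\cos xv)\,dv/v=\ln(1+|x|)+O(1)$ for $b=\frac12$ and $b=1$, we obtain
$$|\hat\rho(q)|\le\frac C{1+|x|}\exp\big[\Phi(-y)-ce^{0.9y}\min(x^2,1)\big],\tag{B3}$$
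$$|1/\hat\rho(q)|\le C(1+|x|)\exp\big[\Phi(-y)-ce^{0.9y}\big].\tag{B4}$$
Similarly, $\Phi(-y)\ge c(e^{0.9y}-1)$. Unlike (B3), the bound (B4) has a gain for *every* $x$. This is what makes $\Sigma_T$ much smaller than $g_T$.

For large $|x|$, we use $W'(q)=\widehat{\chi'}(q)/q$, which is $O(e^y|q|^{-7})$ by repeated integration by parts. Integrating along a horizontal ray gives $|W(q)|\le Ce^y|x|^{-6}$. Hence, for $|x|\ge e^y$,
$$\hat\tau=q(e^W-1)=O(|x|^{-4}),\qquad\widehat{\rho'}=e^{-W}-1=O(|x|^{-5}).$$
For $|x|\le e^y$, apply (B3) and (B4) to $\widehat{\rho'}=q\hat\rho-1$ and $\hat\tau=1/\hat\rho-q$. Altogether, for $j\le2$,
$$\int|q|^j|\hat\tau(q)|\,dx\le Ce^{\Phi(-y)-ce^{0.9y}},\qquad\int|q|^j|\widehat{\rho'}(q)|\,dx\le Le^{\Phi(-y)}.\tag{B5}$$

In each formula of (20), estimate the first term by (B1). Invert the second term on the line $Tp=-y+ix$ and use (B1) and (B5). The change of variables contributes a factor $1/T$, and each time derivative contributes $q/T$. This proves (21) and (22).

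*The saddle point.* The transform of $u\mapsto g_T(Tu)$ is $F(q):=B_T(q/T)\hat\rho(q)$. Inverting $-F'$ gives
$$u\,g_T(Tu)=\frac1{2\pi}\int dx\,F(q)\,Z(q)\,e^{qu},\qquad Z:=\hat\chi(q)-\partial_q\ln B_T(q/T).\tag{B6}$$
For $y\ge1$, Eq. (B2) and an integration by parts in $\hat\chi$ give $|Z|\le Ce^y/(1+|x|)$.

Choose $y$ by $u=\hat\chi(-y)=-\Phi'(-y)$. Both $u$ and $\Phi''(-y)$ then lie between $ce^{0.9y}$ and $e^y$, and $|\Phi'''(q)|\le e^y$.

On $|x|\le e^{-0.4y}$, as $y\to\infty$ and uniformly in $T$,
$$Z=u\,(1+o(1)),\qquad B_T(q/T)=B_T(-y/T)\,(1+o(1)),$$
$$\Phi(q)+qu=\ln E-\tfrac12\Phi''(-y)x^2+O(e^{-0.2y}).$$
Since $\Phi''(-y)e^{-0.8y}\to\infty$, this range contributes the full Gaussian integral, up to a factor $1+o(1)$.

By (B1) and (B3), the remaining range contributes at most $LE\exp(-ce^{0.1y})$ to (B6). This is $o(E/L)$. Therefore
$$g_T(Tu)=(1+o(1))\,\frac{c_0\,B_T(-y/T)\,E}{\sqrt{2\pi\Phi''(-y)}}\qquad(u\to\infty),$$
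uniformly in $T\ge1$. The number $B_T(-y/T)$ is positive and lies between $1/L$ and $L$, which proves (23).
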